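# A Short Proof of the Stationary Point Theorem for the Generalized Nonlinear Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ma and Zhang apply a Levenberg–Marquardt (L-M) method to the generalized nonlinear complementarity problem (GNCP) with continuously differentiable data $F,G$ over the cone $\{v\mid Av\ge0,\ Bv=0\}$. They show that a stationary point of their merit function gives a solution if $F'$ is nonsingular there and $G'[F']^{-1}$ is positive definite on the null space of $B$. We prove this theorem in a few lines, under the same hypotheses, by writing the merit function as a homogeneous function of $F$, $G$ and the multipliers. We also give short, self-contained proofs for the supporting results, two of which are false as printed. The nonsingularity theorem holds once $A$ is replaced, in its P-matrix condition, by the full constraint matrix. Superlinear convergence to a regular solution holds for an Armijo parameter $\beta<1/2$ and can fail for every $\beta\ge1/2$.

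**Key Words.** GNCP, Stationary point, Euler's identity, Superlinear convergence.

**AMS Classification.** 65H10, 90C33, 90C30.

## 1. Introduction

Let $F,G:R^n\to R^n$ be continuously differentiable, let $A\in R^{s\times n}$ and $B\in R^{t\times n}$, and consider the cones

$$\mathcal K=\{v\mid Av\ge0,\ Bv=0\},\qquad \mathcal K^\circ=\{A^\top\lambda_1+B^\top\lambda_2\mid \lambda_1\in R^s_+,\ \lambda_2\in R^t\}.$$

The GNCP asks for a point $x$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0.$$

Andreani, Friedlander and Santos [1] turned this problem into a smooth minimization problem with simple constraints. Wang, Ma and Zhang [14] gave an unconstrained reformulation, and a smoothing method was studied later in [12]. The reformulation in [14] uses the Fischer function [9]

$$\phi(p,q)=\sqrt{p^2+q^2}-p-q,$$

which vanishes exactly when $p\ge0$, $q\ge0$ and $pq=0$. Let $\Phi$ be its componentwise extension to vectors. For $z=(x,\lambda_1,\lambda_2)$, put

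$$\Psi(z)=\begin{pmatrix}G(x)-A^\top\lambda_1-B^\top\lambda_2\\ \Phi(AF(x),\lambda_1)\\ BF(x)\end{pmatrix},\qquad f(z)=\tfrac12\|\Psi(z)\|^2 .$$

We have reordered the blocks of [14], which affects neither $f$ nor the algorithm. When the first and third blocks vanish, $F(x)^\top G(x)=\lambda_1^\top AF(x)$. Hence $x$ solves the GNCP if and only if $f(x,\lambda_1,\lambda_2)=0$ for some $\lambda_1,\lambda_2$.

A descent method can only be expected to find a stationary point of $f$. We therefore regard Theorem 4.1 of [14] as the main theorem of that paper: a stationary point gives a solution if $F'$ is nonsingular there and $G'[F']^{-1}$ is positive definite on the null space of $B$. It is our Theorem 3.1. The same condition appears in [1] for a different merit function.

The closest earlier arguments are those of Geiger and Kanzow [10] for the standard complementarity problem and of Facchinei, Fischer and Kanzow [5] for KKT systems. The proof in [14] follows their pattern and treats the three blocks of $\Psi$ in turn. A sign argument disposes of the first block. An index-by-index analysis of the derivatives of $\phi$ disposes of the second, and a further calculation disposes of the third.

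We keep the sign argument and replace everything after it by one observation: *a positively homogeneous function of degree two vanishes at its critical points.* No generalized Jacobian or case analysis is needed. Euler's identity for the Fischer merit function is known (see, for example, Chen and Tseng [2]), but we have not seen it used in this way.

The paper [14] supports its algorithm with three further theorems, which we also treat.

- Theorem 4.2 of [14], on nonsingularity of the generalized Jacobian, is false (Example 3.1). We prove a corrected version by one determinant expansion (Theorem 3.2 and Corollary 3.1).
- Theorem 5.1 of [14], on stationarity of accumulation points, is proved as stated (Theorem 4.1).
- Theorem 5.2 of [14], on the rate of convergence to a regular solution, allows every Armijo parameter $\beta\in(0,1)$, and this range is too large (Example 4.1). We prove each of its two parts for exactly those $\beta$ for which it is true (Theorem 4.2).

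Throughout, $\|\cdot\|$ is the Euclidean norm, $D_a=\operatorname{diag}(a)$, and a P-matrix is a square matrix whose principal minors are all positive.

## 2. Preliminaries

At a point $(p,q)\ne0$ we have $\nabla\phi=(p/r-1,\ q/r-1)$ with $r=\sqrt{p^2+q^2}$, and both entries lie in $[-2,0]$. Consequently $\psi=\frac12\phi^2$ is continuously differentiable on $R^2$, with $\nabla\psi(0,0)=0$, and

$$\partial_1\psi\cdot\partial_2\psi\ge0,\qquad \psi(\tau p,\tau q)=\tau^2\psi(p,q)\quad(\tau>0). \tag{1}$$

In particular, $f$ is continuously differentiable. *The proof of Theorem 3.1 needs nothing else from this section.*

The other results involve Clarke's generalized Jacobian $\partial\Psi(z)$, the convex hull of all limits of $\Psi'(z^k)$ as $z^k\to z$ through points of differentiability. Since $\Psi$ is locally Lipschitz, $\partial\Psi$ has nonempty compact values and is upper semicontinuous [3, Proposition 2.6.2].

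Let $S(0,0)$ be the disc $(a+1)^2+(b+1)^2\le1$, and let $S(p,q)=\{\nabla\phi(p,q)\}$ elsewhere. Every $S(p,q)$ lies in this disc, and every $(a,b)\in S(p,q)$ satisfies

$$a\le0,\qquad b\le0,\qquad a+b<0,\qquad \phi(p,q)=ap+bq. \tag{2}$$

The next lemma is standard [8], [13]. We include a direct proof.

**Lemma 2.1.**

(a) *Every $V\in\partial\Psi(z)$ has the form*

$$V=\begin{pmatrix}G'(x)&-A^\top&-B^\top\\ D_aAF'(x)&D_b&0\\ BF'(x)&0&0\end{pmatrix},\qquad (a_i,b_i)\in S([AF(x)]_i,[\lambda_1]_i), \tag{3}$$

*and satisfies $\nabla f(z)=V^\top\Psi(z)$.*

(b) *If $\Psi(z^*)=0$, then $\Psi(z)-V(z-z^*)=o(\|z-z^*\|)$ as $z\to z^*$, uniformly in $V\in\partial\Psi(z)$. The bound improves to $O(\|z-z^*\|^2)$ if $F'$ and $G'$ are Lipschitz near $x^*$.*

*Proof.* Write $c_i(z)=([AF(x)]_i,[\lambda_1]_i)$.

(a) Since $\phi(0,\cdot)$ has a kink at $0$, the map $\Psi$ is differentiable only where all $c_i(z)\ne0$, and there $\Psi'$ has the form (3). This form survives limits and convex combinations, because $S$ has a closed graph and convex values. The gradient formula follows from $\nabla\psi=\phi\cdot(a,b)$, which holds for every $(a,b)\in S$.

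(b) If a map $h$ is $C^1$ near $z^*$ and $h(z^*)=0$, then $h(z)-h'(z)(z-z^*)$ is $o(\|z-z^*\|)$, and it is $O(\|z-z^*\|^2)$ when $h'$ is Lipschitz. This covers every component of $\Psi$ except the components $\phi\circ c_i$ with $c_i(z^*)=0$. For these, (2) shows that the remainder equals $(a_i,b_i)\cdot[c_i(z)-c_i'(z)(z-z^*)]$, and we take $h=c_i$. □

## 3. Stationary Point and Nonsingularity Conditions

**Theorem 3.1.** *Let $z^*=(x^*,\lambda_1^*,\lambda_2^*)$ be a stationary point of $f$. Assume that $F'(x^*)$ is nonsingular and that $M=G'(x^*)[F'(x^*)]^{-1}$ satisfies $w^\top Mw>0$ whenever $Bw=0$ and $w\neq0$. Then $f(z^*)=0$, so $x^*$ solves the GNCP.*

*Proof.* We have $f(z)=\Theta(F(x),G(x),\lambda_1,\lambda_2)$, where

$$\Theta(y,g,\lambda_1,\lambda_2)=\sum_{i=1}^s\psi([Ay]_i,[\lambda_1]_i)+\tfrac12\|By\|^2+\tfrac12\|g-A^\top\lambda_1-B^\top\lambda_2\|^2$$

is positively homogeneous of degree two. Evaluate everything at $\omega=(F(x^*),G(x^*),\lambda_1^*,\lambda_2^*)$. Put $w=\nabla_g\Theta$, and let $(\xi_i,\eta_i)$ be the gradient of $\psi$ in the $i$th summand. Since $F'(x^*)$ is nonsingular, the equation $\nabla f(z^*)=0$ reads

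$$\nabla_y\Theta=A^\top\xi+B^\top By=-M^\top w,\qquad \nabla_{\lambda_1}\Theta=\eta-Aw=0,\qquad \nabla_{\lambda_2}\Theta=-Bw=0.$$

Multiplying the first equation by $w^\top$ and using the other two gives $-w^\top Mw=\eta^\top\xi$, which is nonnegative by (1). As $Bw=0$, this forces $w=0$. Now all four partial gradients of $\Theta$ vanish, and Euler's identity gives

$$2f(z^*)=2\Theta(\omega)=\omega^\top\nabla\Theta(\omega)=0. \qquad\square$$

We turn to nonsingularity. Theorem 4.2 of [14] asserts that all elements of $\partial\Psi(z)$ are nonsingular if $F'(x)$ and $G'(x)$ are nonsingular, $B$ has full row rank, and $AF'(x)[G'(x)]^{-1}A^\top$ is a P-matrix. This can fail even at a solution.

**Example 3.1.** Take $n=2$, $A=(1\ \ 1)$, $B=(0\ \ 1)$, $F(x)=x$ and $G(x)=(x_2,x_1)^\top$. All the hypotheses hold, since $AF'[G']^{-1}A^\top=2$. However, $\Psi$ vanishes on the ray $x=(\tau,0)^\top$, $\lambda_1=0$, $\lambda_2=\tau$, $\tau>0$, and it is differentiable at each point of this ray. Its Jacobian there annihilates the direction of the ray and is therefore singular.

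The proof in [14] treats a square product $PXQ$ as nonsingular when $X$ is nonsingular, $P$ has full row rank and $Q$ has full column rank. This step fails for $P=Q^\top=(1\ \ 0)$ and $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

To obtain a correct statement, let $I\subseteq\{1,\dots,s\}$, let $C_I$ consist of the rows of $A$ indexed by $I$ followed by all rows of $B$, and put

$$\Delta_I(x)=\det\begin{pmatrix}G'(x)&-C_I^\top\\ C_IF'(x)&0\end{pmatrix}.$$

The hypothesis below is a condition of the familiar coherent orientation type [7]. The proof adapts the classical expansion of $\det(D+X)$, for diagonal $D$, in the principal minors of $X$ [4]. For the related theory of KKT systems, see [5].

**Theorem 3.2.** *If the numbers $\Delta_I(x)$, $I\subseteq\{1,\dots,s\}$, are nonzero and have a common sign, then every $V\in\partial\Psi(x,\lambda_1,\lambda_2)$ is nonsingular.*

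*Proof.* The $i$th row of the middle block in (3) is $a_i(A_iF'(x),0,0)+b_i(0,e_i^\top,0)$, where $A_i$ is the $i$th row of $A$ and $e_i$ is the $i$th unit vector. Expand $\det V$ by linearity in these $s$ rows. The only nonzero entry of a row $(0,e_i^\top,0)$ is a $1$ on the diagonal, so that row may be deleted together with its column. Thus

$$\det V=\sum_I\Big(\prod_{i\in I}a_i\prod_{i\notin I}b_i\Big)\Delta_I(x).$$

By (2), each coefficient is zero or has the sign $(-1)^s$, and the coefficients add up to $\prod_i(a_i+b_i)\ne0$. Hence $\det V\neq0$. □

**Corollary 3.1.** *Let $C=\binom AB$. If $G'(x)$ is nonsingular and $CF'(x)[G'(x)]^{-1}C^\top$ is a P-matrix, then every $V\in\partial\Psi(x,\lambda_1,\lambda_2)$ is nonsingular.*

*Proof.* By the Schur complement formula, $\Delta_I=\det G'\cdot\det(C_IF'[G']^{-1}C_I^\top)$. The second factor is positive, being a principal minor of the given matrix (or $1$, if $C_I$ has no rows). □

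Nonsingularity of $F'(x)$ is not needed here. When there are no equality constraints, $C=A$ and we recover Corollary 4.2 of [14] in full.

## 4. Algorithm and Convergence

The following is Algorithm 5.1 of [14] with stopping tolerance zero.

**Algorithm 4.1**

Step 1: Fix $z^0$ and $\sigma,\beta\in(0,1)$, and set $k=0$.

Step 2: Stop if $\nabla f(z^k)=0$.

Step 3: Take any $V^k\in\partial\Psi(z^k)$, put $\mu^k=\|\Psi(z^k)\|$, and compute $d^k$ from

$$\big((V^k)^\top V^k+\mu^kI\big)d^k=-(V^k)^\top\Psi(z^k).$$

Step 4: Find the least integer $m=m_k\ge0$ with

$$f(z^k+\sigma^md^k)\le f(z^k)+\beta\sigma^m\nabla f(z^k)^\top d^k. \tag{4}$$

Set $z^{k+1}=z^k+\sigma^{m_k}d^k$, increase $k$ by one, and return to Step 2.

If $\nabla f(z^k)\ne0$, the matrix in Step 3 is positive definite and the right-hand side is $-\nabla f(z^k)$. So $d^k$ is a descent direction and $m_k$ exists. As in [14], we assume that the sequence $\{z^k\}$ is infinite.

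For the next two theorems, [14] refers to Jiang and Ralph [11]. Our proofs are direct versions of the usual arguments [6], [11], [13].

**Theorem 4.1.** *For all $\sigma,\beta\in(0,1)$, every accumulation point of $\{z^k\}$ is a stationary point of $f$.*

*Proof.* Suppose that $z^k\to z^*$ along a subsequence and that $\nabla f(z^*)\ne0$. Then $\Psi(z^*)\ne0$. By (3) we may assume that $V^k$ converges along the subsequence. The matrices in Step 3 then have a positive definite limit, so $d^k\to d^*$ with $\nabla f(z^*)^\top d^*<0$.

Choose $m$ such that (4) holds strictly with $(z^*,d^*)$ in place of $(z^k,d^k)$. By continuity, $m_k\le m$ for all large $k$ in the subsequence, and therefore

$$f(z^k)-f(z^{k+1})\ge-\beta\sigma^m\nabla f(z^k)^\top d^k\longrightarrow-\beta\sigma^m\nabla f(z^*)^\top d^*>0 .$$

This is impossible, because $\{f(z^k)\}$ is decreasing and nonnegative. □

Call $z^*$ a *regular solution* if $\Psi(z^*)=0$ and all elements of $\partial\Psi(z^*)$ are nonsingular. Such a solution is called BD-regular in [14].

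**Theorem 4.2.** *Let a regular solution $z^*$ be an accumulation point of $\{z^k\}$.*

(a) *If $\beta<1/2$, the whole sequence converges to $z^*$ Q-superlinearly.*

(b) *If $\beta\le1/2$ and $F'$, $G'$ are Lipschitz near $x^*$, the whole sequence converges to $z^*$ Q-quadratically.*

*Proof.* Consider one iteration from a point $z\neq z^*$ near $z^*$, and drop the index $k$. By upper semicontinuity of $\partial\Psi$, both $V$ and $V^{-1}$ are uniformly bounded. Put $e=z-z^*$ and $\rho=\Psi(z)-Ve$. Lemma 2.1(b) shows that $\mu=\|Ve+\rho\|$ lies between two positive constant multiples of $\|e\|$. Step 3 gives

$$(V^\top V+\mu I)(e+d)=\mu e-V^\top\rho,$$

and the inverse of the matrix on the left has norm at most $\|V^{-1}\|^2$. Hence, by Lemma 2.1(b),

$$\|e+d\|=o(\|e\|)\ \text{ in case (a)},\qquad \|e+d\|=O(\|e\|^2)\ \text{ in case (b)}. \tag{5}$$

In particular, $\|d\|/\|e\|\to1$ as $z\to z^*$.

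We now test (4) with $m=0$. Its left side is $O(\|e+d\|^2)$, because $\Psi$ is locally Lipschitz. Step 3 gives $\|\Psi(z)+Vd\|^2+\mu\|d\|^2=\mu^2+\nabla f(z)^\top d$, so its right side satisfies

$$f(z)+\beta\nabla f(z)^\top d\ \ge\ (\tfrac12-\beta)\mu^2+\beta\mu\|d\|^2 .$$

In case (a), the left side is $o(\|e\|^2)$ and the right side is at least a positive constant times $\|e\|^2$. In case (b), the left side is $O(\|e\|^4)$ and the right side is at least a positive constant times $\|e\|^3$.

Thus, on some ball around $z^*$, the unit step is accepted and $\|e+d\|\le\frac12\|e\|$. Some iterate enters this ball. The sequence then stays in it and converges to $z^*$ at the rate (5). □

Neither range of $\beta$ can be enlarged.

**Example 4.1.** Take $n=3$, $A=(1\ 0\ 0)$, $B=(0\ 1\ 0)$, $F(x)=x$ and

$$G(x)=(x_1,x_2,\theta(x_3))^\top,\qquad\theta(u)=u+\kappa u|u|^{1/4},\qquad\kappa\in\{0,1\}.$$

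By Corollary 3.1, $z^*=0$ is a regular solution. Suppose that $x_3=u>0$ is the only nonzero coordinate of $z$. This coordinate is decoupled from the others in (3), so the only nonzero coordinate of $d$ is the third one,

$$\delta=-\frac{\theta(u)\theta'(u)}{\theta'(u)^2+\theta(u)}=-u\,(1+o(1))\qquad(u\downarrow0).$$

The test (4) with $m=0$ takes the form

$$\theta(u+\delta)^2\le\theta(u)^2\,\big(1-2\beta+O(u)\big).$$

If $\beta>1/2$, take $\kappa=0$, so that $F$ and $G$ are linear. The right side is then negative for small $u$. If $\beta=1/2$, take $\kappa=1$. Then $u+\delta=\frac14u^{5/4}(1+o(1))$, so the left side is asymptotic to $u^{5/2}/16$, whereas the right side is $O(u^3)$.

In both cases the step length is at most $\sigma$ for all small $u$. Starting from a small $u^0>0$, we obtain an infinite sequence with $\frac12(1-\sigma)u^k\le u^{k+1}<u^k$. Its limit is stationary by Theorem 4.1 and so equals $0$, but the convergence is not superlinear.

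## 5. Discussion

The proof of Theorem 3.1 uses only the smoothness of $\psi$ and the two properties in (1). It therefore applies unchanged to any nonnegative $C^1$ function that satisfies (1) and has the same zeros as $\phi$.

The experiments in [14] use $\beta=0.4$, which lies in the range of Theorem 4.2. We have not addressed the results of [14] on existence and uniqueness, on bounded level sets, or on convergence under a local error bound.
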